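# Exact Heuristics for Sparse Semirandom Independent Set Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semirandom independent set model of Feige and Kilian. A set $S$ of $k$ out of $n$ vertices is planted, each pair in $S\times\bar S$ becomes an edge with probability $p$, and an adversary then adds any edges that do not lie inside $S$. Feige and Kilian find an independent set of size $k$ when $k=\Omega(n)$ and $pk\ge(1+\epsilon)\ln n$. We weaken both conditions.

For an absolute constant $c$, suppose that
$$k\ \ge\ \min\{\,c\,n^{2/3}p^{-1/3},\ \ n^{5/8}p^{-1/2}\ln^{3/2}n\,\}.$$
We give a deterministic algorithm that with high probability finds an independent set of size $k$ in time $2^{O(\lambda)}n^{O(1)}$, where $\lambda=(n-k)(1-p)^k$. The time is polynomial when $pk\ge\ln n-\ln\ln n-O(1)$, and at that density $k$ may be of order $n/\sqrt{\ln n}$. For $n/\ln n\le k\le n/2$, replacing the $O(1)$ by a term tending to infinity would give a randomized subexponential algorithm for 3SAT.

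In this model, the first bound on $k$ was previously known to yield an independent set of size $0.99k$. The second bound is polynomially smaller than the first when $p\ge n^{-1/4+\epsilon}$.

## 1 Introduction

### 1.1 Heuristics for independent sets

The maximum independent set of an $n$-vertex graph is hard to approximate within a factor of $n^{1-\epsilon}$ [15]. Worst case guarantees therefore say little about which heuristics are good, and it is natural to test heuristics on graphs with a planted solution. If an independent set is planted in a random graph of constant density, eigenvector methods find it once its size is of order $\sqrt n$ [3].

Success on such graphs may depend on statistical regularities that other inputs lack. Semirandom models, introduced for coloring by Blum and Spencer [6], address this by handing much of the graph to an adversary. The question then becomes how little randomness a heuristic needs.

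### 1.2 The semirandom model

We use the model of Feige and Kilian [13]. Given $n$, $k$ and $p$, a graph $G$ on a set $V$ of $n$ vertices is produced as follows.

1. A uniformly random set $S$ of $k$ vertices is selected. Let $\bar S=V\setminus S$.
2. Each pair in $S\times\bar S$ independently becomes an edge with probability $p$. The resulting bipartite graph is $G_{\min}$.
3. An adversary, who sees $S$ and $G_{\min}$, adds any edges that have at least one endpoint in $\bar S$.

The algorithm receives $G$, $k$ and $p$, and must find an independent set of size at least $k$. It succeeds *with high probability* if it succeeds with probability $1-o(1)$ against every adversary. Note that the adversary controls the graph on $\bar S$ and may also add edges between $S$ and $\bar S$. All our results allow both.

Feige and Kilian solve this problem in random polynomial time when $k/n$ is a positive constant and $pk\ge(1+\epsilon)\ln n$. They show that this is impossible for $pk=(1-\epsilon)\ln n$ unless $NP\subseteq BPP$.

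**Notation.** Throughout,
$$\alpha=k/n,\qquad d=pk,\qquad \lambda=(n-k)(1-p)^k .$$
Thus $\lambda$ is the expected number of vertices of $\bar S$ that are isolated in $G_{\min}$. We write $N(T)$ and $N_{\min}(T)$ for the neighborhoods of $T$ in $G$ and in $G_{\min}$. Matrix norms are spectral norms, and $n$ is always sufficiently large.

### 1.3 Our results

Let $C$ be a sufficiently large absolute constant.

**Theorem 1** *Suppose that at least one of the following holds:*
$$\text{(A)}\quad pk^3\ge Cn^2,\qquad\qquad\text{(B)}\quad pk^2\ge n^{5/4}\ln^3 n .$$
*Then a deterministic algorithm running in time $2^{O(\lambda)}n^{O(1)}$ finds, with high probability, an independent set of size at least $k$ in a semirandom graph. In particular, the time is polynomial if also $pk\ge\ln n-\ln\ln n-O(1)$.*

When $pk$ is about $\ln n$, condition (A) allows $\alpha$ of order $1/\sqrt{\ln n}$. So Theorem 1 extends the main theorem of [13] to smaller $p$ and smaller $k$ simultaneously.

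For sparse graphs, the strongest later results we know in this model are those of McKenzie, Mehta and Trevisan [19]. They find an independent set of size $0.99k$ when $k=\Omega(n^{2/3}/p^{1/3})$, and one of size $k$ when $k=\Omega(n^{2/3}/p)$. The latter condition cannot be met when $p\ll n^{-1/3}$. The table shows the order of $k$ that suffices for polynomial time.

| density | size $k$, by [13, 19] | size $0.99k$, by [19] | size $k$, by Theorem 1 |
|---|---|---|---|
| $pk=\ln n-\ln\ln n$ | not covered | $n/\sqrt{\ln n}$ | $n/\sqrt{\ln n}$ |
| $pk=(1+\epsilon)\ln n$ | $n$ | $n/\sqrt{\ln n}$ | $n/\sqrt{\ln n}$ |
| $p=n^{-1/2}$ | $n$ | $n^{5/6}$ | $n^{5/6}$ |
| $p=n^{-1/8}$ | $n^{38/48}$ | $n^{34/48}$ | $n^{33/48}\ln^{3/2}n$ |

With slightly more random edges we obtain $S$ itself. The adversary can build about $n/k$ sets that are indistinguishable from $S$, so the length of the following list is optimal up to a constant factor.

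**Theorem 2** *Suppose that (A) or (B) holds and that $pk-\ln n-\ln\ln n\to\infty$. Then a deterministic polynomial time algorithm outputs at most $2n/k$ sets, and with high probability one of them is $S$.*

The term $\ln\ln n$ in Theorem 1 is tied to the worst case complexity of satisfiability. The next theorem comes from keeping track of the parameters in the reduction of [13].

**Theorem 3** *Let $k(n)$ and $p(n)$ be computable in time $n^{O(1)}$, with $n/\ln n\le k\le n/2$ and $pk=\ln n-h$, where $0\le h\le\frac12\ln n$. Suppose that a random polynomial time algorithm finds an independent set of size $k$ with probability at least $1/2$ against every adversary. Then 3SAT with $m$ clauses can be decided in randomized time*

1. *$2^{o(m)}$, if $h-\ln\ln n\to\infty$;*
2. *$2^{O(m^{1/\gamma})}$, if $h\ge\gamma\ln\ln n$ for a constant $\gamma>1$.*

In Theorem 1, the full strength of (A) or (B) is needed only to obtain a rough approximation to $S$. Passing from an approximation to an exact solution requires just $k\ge\sqrt{Cn/p}$.

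**Theorem 4** *Suppose that $pk^2\ge Cn$. There is a deterministic algorithm with running time $2^{O(\lambda)}n^{O(1)}$ for which the following holds with high probability. Given $G$ and any set $U$ with $|U|=k$ and $|U\setminus S|\le k/50$, it finds an independent set of size at least $k$.*

### 1.4 Techniques and related work

Coja-Oghlan [9] extended the results of [13] to hidden sparse subgraphs of linear size. In the easier model where $\bar S$ also receives random edges, he reached $k=\Omega(\sqrt{n/p})$ [10].

Recent work concentrates on dense graphs, and is usually phrased for cliques. Buhai, Kothari and Steurer [7] handle $k\ge n^{1/2+\epsilon}$ for $p=1/2$, and report an improvement over [19] for $p\ge n^{-0.001}$. For constant $p$ their bound is better than (B). On the other hand, (B) improves on [19] for all $p\ge n^{-1/4+\epsilon}$. If the adversary may not touch the pairs in $S\times\bar S$, the works [8, 5, 14] bring $k$ down to order $\sqrt{n\log n}$ at $p=1/2$. It is explained in [5] why their method does not tolerate the full adversary.

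Our algorithm first finds an approximation to $S$. Here we follow the framework of [7]: compute a spread out solution of a sum-of-squares relaxation, and condition it on a few vertices. Under (A) the analysis is the eigenvalue argument that underlies [19, 7]. Under (B) we bound the trace of the fourth power of a matrix that depends on the solution. This idea is due to Diakonikolas, Hopkins, Pensia and Tiegel [11], who certify sparse singular values of Gaussian and subgaussian matrices. We need a version for sparse Bernoulli matrices with the right dependence on $p$, and we prove it directly. The proof bounds graph matrices in terms of vertex separators [1, 16], by iterating a matrix concentration inequality as in [4].

The main new ingredient is the cleanup behind Theorem 4. The matching-based cleanup of [13] needs every vertex of $\bar S$ to have many random neighbors. At our densities some vertices have none and many have just one, and the adversary can build a hard instance on them. We show that every relaxed solution near $S$ omits total weight only $O(\lambda+\ln n)$ from a fixed core of $S$. The core is built in the spirit of Alon and Kahale [2]. A reweighting procedure, modeled on the filters of robust statistics [12], then reduces the number of wrong vertices to $O(\lambda+\ln n)$, and these can be avoided by enumeration. What remains is a vertex cover problem whose optimum exceeds the maximum matching by $O(\lambda+\ln n)$. That problem is fixed parameter tractable [20, 18].

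## 2 Finding large independent sets

The algorithm has four phases. Phase 1 lists sets $U$, one of which is close to $S$. Phase 2 filters $U$ to a set $I$ with few vertices outside $S$. Phase 3 lists subsets $R$ of $I$, one of which is large and lies in $S$. Phase 4 expands $R$ to an independent set of size at least $k$. Each phase is run on every output of the preceding one.

Throughout Sections 2.1–2.6 we assume that $pk^2\ge Cn$. This follows from each of (A) and (B).

### 2.1 Preliminaries

Let $J$ be the all-ones matrix indexed by $S\times\bar S$. Set
$$\sigma=C_1\sqrt{np},\qquad \Delta=\lceil 30\lambda+\ln n\rceil ,$$
where the absolute constant $C_1$ is fixed in Section A.1. We take $C\ge\max\{100,\,10^4C_1^2\}$. Then $d\ge100$ and $\sigma\le d/100$.

**Definition 1** *$G_{\min}$ has the* spectral property *if it has a subgraph whose $S\times\bar S$ adjacency matrix $B$ satisfies $\|B-pJ\|\le\sigma$.*

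**Definition 2** *$G_{\min}$ has the* matching property *if $|N_{\min}(T)|\ge|T|-\Delta$ for all $T\subseteq\bar S$ with $|T|\le k/2$.*

We call $G_{\min}$ *typical* if it has both properties.

**Lemma 5** *With high probability $G_{\min}$ is typical.*

The proof is in Sections A.1 and A.2. From now on $G_{\min}$ is typical, and we identify $B$ with its subgraph. For $X\subseteq S$ and $T\subseteq\bar S$, the number of edges of $B$ between them satisfies
$$e_B(X,T)\ \ge\ p|X||T|-\sigma\sqrt{|X||T|}. \tag{1}$$
By the deficiency form of Hall's theorem, every $T\subseteq\bar S$ with $|T|\le k/2$ has a matching into $S$ that misses at most $\Delta$ vertices of $T$.

We use the standard degree six sum-of-squares relaxation, with a variable $x_v$ for each vertex.

**Definition 3** *A* relaxed solution *is a linear functional $\tilde E$ on polynomials of degree at most 6 such that:*

1. *$\tilde E[1]=1$, and $\tilde E[f^2]\ge0$ whenever $\deg f\le3$;*
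2. *$\tilde E[fq]=0$ whenever $\deg(fq)\le6$ and $q$ is one of $x_v^2-x_v$, $\ \sum_vx_v-k$, or $x_ux_v$ for an edge $uv$ of $G$.*

Relaxed solutions form a convex set. Evaluation at the indicator vector of $S$ is one of them, which we call the *planted solution*. A product of at most three factors of the form $x_v$ or $1-x_v$ has the same value as its square, so its value is nonnegative. Since $(f,f')\mapsto\tilde E[ff']$ is positive semidefinite, we have
$$\tilde E[f^TAf']\ \le\ \|A\|\,\big(\tilde E\|f\|^2\big)^{1/2}\big(\tilde E\|f'\|^2\big)^{1/2} \tag{2}$$
for every real matrix $A$ and all vectors $f,f'$ of polynomials of degree at most 3.

As is customary, we treat semidefinite programs as solved exactly. An additive error of $2^{-n}$ is attainable in polynomial time, and our arguments amplify errors by only polynomial factors. (In Phase 1, pairs of value below $n^{-10}$ contribute negligibly and may be skipped.)

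### 2.2 A coarse approximation using semidefinite programming

**Definition 4** *A set $U$ is* close *if $|U|=k$ and $|U\setminus S|\le k/50$.*

> **Phase 1**
>
> 1. Find a relaxed solution $\tilde E$ that minimizes $\sum_v(\tilde E[x_v])^2$.
> 2. For all vertices $u,u'$ (possibly equal) with $\tilde E[x_ux_{u'}]>0$, output a set $U$ of $k$ vertices $v$ with the largest values of $\tilde E[x_ux_{u'}x_v]$.

Figure 1: Phase 1 lists at most $n^2$ candidates for a close set.

Under (B) we need one more property of $G_{\min}$. For $s\in S$ and $v\in\bar S$, let $g_{sv}$ be $1-p$ if $sv$ is an edge of $G_{\min}$, and $-p$ otherwise. Let $Z_v$ be the $S\times S$ matrix with zero diagonal and off-diagonal entries $g_{sv}g_{s'v}$. Define the matrix of linear forms
$$M=\sum_{v\in\bar S}x_vZ_v .$$

**Lemma 6** *Suppose that $k^2\ge n$ and $kp^2\ge n^{1/4}$. With high probability over $G_{\min}$, every relaxed solution satisfies $\tilde E[\operatorname{tr}M^4]\le3nd^4\ln^9n$.*

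The proof is in Section A.3.

**Lemma 7** *If (A) or (B) holds, then with high probability Phase 1 outputs a close set.*

**Proof:** Put $a=\sum_{s\in S}x_s$ and $b=\sum_{v\in\bar S}x_v$. It suffices to find $s,s'$ with $\tilde E[x_sx_{s'}]>0$ and
$$\tilde E[x_sx_{s'}b]\ \le\ \tfrac{k}{100}\,\tilde E[x_sx_{s'}]. \tag{3}$$
Indeed, the weights $\tilde E[x_sx_{s'}x_v]/\tilde E[x_sx_{s'}]$ lie in $[0,1]$ and sum to $k$. By (3), $S$ has weight at least $0.99k$, and hence so does the corresponding set $U$. The weight of $U$ is at most $|U\cap S|+0.01k$, so $U$ is close.

Let $\xi$ be the vector with entries $\tilde E[x_v]$. It is the shortest vector in a convex set that contains the indicator $\mathbf 1_S$, so $\langle\xi,\mathbf 1_S-\xi\rangle\ge0$. Its entries sum to $k$. Therefore
$$\tilde E[a]\ \ge\ \|\xi\|^2\ \ge\ k^2/n. \tag{4}$$

*Suppose that (A) holds.* Since $\tilde E[x_sx_v]=0$ on the edges of $B$, inequality (2) gives
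$$p\,\tilde E[ab]=\sum_{s\in S,\,v\in\bar S}(pJ-B)_{sv}\,\tilde E[x_sx_v]\ \le\ \sigma\sqrt{k\,\tilde E[a]} .$$
By (4), $\tilde E[ab]/\tilde E[a]\le C_1n/\sqrt{pk}\le k/100$. Averaging over $s\in S$ gives (3) with $s'=s$.

*Suppose that (B) holds and (A) fails.* Then $k\le n^{3/4}$, and so $kp^2=(pk^2)^2/k^3\ge n^{1/4}$. Also $k^2\ge n^{5/4}$, so Lemma 6 applies.

Let $z=(x_s)_{s\in S}$. If $sv$ or $s'v$ is an edge of $G_{\min}$ then $\tilde E[x_sx_{s'}x_v]=0$, and otherwise $g_{sv}g_{s'v}=p^2$. Hence
$$\tilde E[z^TMz]=p^2\sum_{s\ne s'}\tilde E[x_sx_{s'}b].$$
We apply (2) to $\langle z,Mz\rangle$, and then to $\|Mz\|^2=\langle zz^T,M^2\rangle$. Using also $\tilde E[a]^2\le\tilde E[a^2]$, we get
$$\tilde E[z^TMz]\ \le\ \tilde E[a]^{1/2}\,\tilde E[a^2]^{1/4}\,\tilde E[\operatorname{tr}M^4]^{1/4}\ \le\ \tilde E[a^2]^{1/2}\,(3nd^4\ln^9n)^{1/4}.$$
Since $\tilde E[a]\ge2$, we have $\sum_{s\ne s'}\tilde E[x_sx_{s'}]=\tilde E[a^2]-\tilde E[a]\ge\tilde E[a^2]/2$. Together with (4) this yields
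$$\frac{\sum_{s\ne s'}\tilde E[x_sx_{s'}b]}{\sum_{s\ne s'}\tilde E[x_sx_{s'}]}\ \le\ \frac{2(3nd^4\ln^9n)^{1/4}}{p^2k^2/n}\ =\ k\cdot O\!\left(\frac{n^{5/4}\ln^{9/4}n}{pk^2}\right)\ =\ o(k).$$
Averaging over the pairs gives (3). □

### 2.3 Filtering $U$

A close set may have $k/50$ vertices outside $S$. Phase 2 reduces this number to $8\Delta$. For the analysis, we first set aside the vertices of $\bar S$ that have too few random edges, together with their partners in a matching.

**Lemma 8** *There are sets $L\subseteq\bar S$ and $P\subseteq S$ with $|P|\le|L|\le k/1600$ such that:*

1. *$G_{\min}$ has a matching between $P$ and $L$ that covers $P$ and misses at most $\Delta$ vertices of $L$;*
2. *every vertex of $\bar S\setminus L$ has at least $d/2$ neighbors in $S\setminus P$ in the graph $B$.*

**Proof:** Start with $L=\emptyset$. We maintain a maximum matching between $L$ and $S$ in $G_{\min}$, and let $P$ be the set of its endpoints in $S$. As long as some vertex violates item 2, add it to $L$, and augment the matching along an augmenting path if there is one. The set $P$ only grows. Hence at all times $e_B(S\setminus P,L)\le d|L|/2$.

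Whenever $|P|\le k/10$, inequality (1) now gives $0.4\,d|L|\le\sigma\sqrt{k|L|}$, and so $|L|\le k/1600$. Since $|P|\le|L|$ and $L$ grows one vertex at a time, this bound holds throughout by induction. When the process stops, item 2 holds. Item 1 follows from the matching property. □

We call $K=S\setminus P$ the *core*. The algorithm does not know it.

**Definition 5** *A relaxed solution is* local *to $U$ if for every vertex $v$,*
$$\sum_{u\in U}\tilde E[x_v(1-x_u)]\ \le\ \tfrac k{50}\,\tilde E[x_v].$$

These constraints are linear in $\tilde E$. If $U$ is close, the planted solution satisfies them. The next lemma is the key to the cleanup.

**Lemma 9** *If $U$ is close and $\tilde E$ is local to $U$, then $\sum_{s\in K}\tilde E[1-x_s]\le2\Delta$.*

**Proof:** Let
$$\mu=\sum_{s\in K}\tilde E[1-x_s],\qquad y=\sum_{v\in\bar S\setminus L}\tilde E[x_v].$$
For an edge $sv$ we have $1-\tilde E[x_s]-\tilde E[x_v]=\tilde E[(1-x_s)(1-x_v)]\ge0$. By item 1 of Lemma 8, the values $\tilde E[x_v]$ on $P\cup L$ therefore sum to at most $|P|+\Delta$. Summing over all vertices gives $k\le(|K|-\mu)+(|P|+\Delta)+y$, that is,
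$$\mu\le y+\Delta. \tag{5}$$

Locality and $|S\setminus U|\le k/50$ imply that $\sum_{s\in S}\tilde E[x_v(1-x_s)]\le\frac k{25}\tilde E[x_v]$ for every $v$. On an edge $sv$ of $B$ we have $\tilde E[x_v(1-x_s)]=\tilde E[x_v]$. We use item 2 of Lemma 8, write $B=pJ+(B-pJ)$, and apply (2) to the second summand:
$$\frac d2\,y\ \le\sum_{s\in K,\ v\in\bar S\setminus L}B_{sv}\,\tilde E[x_v(1-x_s)]\ \le\ \frac d{25}\,y+\sigma\sqrt{\mu y}.$$
As $\sigma\le d/100$, it follows that $y\le\mu/46^2\le\mu/2$. Now (5) gives $\mu\le2\Delta$. □

So if a local solution omits much more than $2\Delta$ from $U$, most of what it omits lies outside the core. Phase 2 uses such solutions to lower the weights of suspicious vertices.

> **Phase 2**
>
> 1. If no relaxed solution is local to $U$, discard $U$. Otherwise set $w_u=1$ for all $u\in U$.
> 2. Find $\tilde E$ local to $U$ that maximizes $\sum_{u\in U}w_u\tilde E[1-x_u]$.
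> 3. If the maximum exceeds $4\Delta$, replace each $w_u$ by $w_u\tilde E[x_u]$ and go to step 2.
> 4. Output $I=\{u\in U: w_u\ge1/2\}$.

Figure 2: Phase 2 removes all but $8\Delta$ of the wrong vertices from a close set.

**Lemma 10** *Phase 2 makes at most $k$ updates. If $U$ is close, then $|I|\ge0.9k$ and $|I\setminus S|\le8\Delta$.*

**Proof:** The weights stay in $[0,1]$, and each update lowers their sum by more than $4\Delta\ge1$. This bounds the number of updates.

Let $U$ be close. By Lemma 9, an update removes weight at most $2\Delta$ from $U\cap K$, so it removes more than that from $U\setminus K$. The initial weight of $U\setminus K$ is at most $k/50+k/1600\le k/40$. Hence the total weight ever removed is at most $k/20$, and at most $k/10$ vertices end with weight below $1/2$.

The planted solution is local to $U$. At termination it shows that $\sum_{u\in U\setminus S}w_u\le4\Delta$. Thus $|I\setminus S|\le8\Delta$. □

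### 2.4 Purifying $I$

Guessing the remaining wrong vertices would take time $n^{O(\Delta)}$. It is enough to guess a large set that avoids them.

> **Phase 3**
>
> 1. Split $I$ into $16\Delta$ blocks, possibly empty, whose sizes differ by at most one.
> 2. Output every union $R$ of blocks.

Figure 3: Phase 3 lists at most $2^{16\Delta}$ subsets of $I$.

**Lemma 11** *If $|I|\ge0.9k$ and $|I\setminus S|\le\min\{8\Delta,k/50\}$, then some output $R$ satisfies $R\subseteq S$ and $|R|\ge0.3k$.*

**Proof:** Let $R$ be the union of the blocks contained in $S$. If $|I|<16\Delta$, each block has at most one vertex, so $R=I\cap S$ and $|R|\ge0.88k$. Otherwise no block is more than twice as large as another. At least half of the blocks lie in $S$, so $|R|\ge|I|/3$. □

### 2.5 Expanding $R$

Let $\nu(H)$ be the size of a maximum matching in a graph $H$. We use the following known result on vertex covers.

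**Theorem 12** ([20, 18]) *Given an $n$-vertex graph $H$ and an integer $j\ge0$, a deterministic algorithm running in time $2^{O(j)}n^{O(1)}$ finds a vertex cover of size at most $\nu(H)+j$, or reports that there is none.*

> **Phase 4**
>
> 1. Let $W=V\setminus N(R)$.
> 2. Apply Theorem 12 to $G[W]$ with $j=0,1,\dots,\Delta$.
> 3. At the first success, if any, output the complement in $W$ of the cover found.

Figure 4: When Phase 4 has an output, it is a maximum independent set of $G[W]$.

**Lemma 13** *If $R\subseteq S$ and $|R|\ge0.3k$, then $S\subseteq W$ and $|W\setminus S|\le k/2$. Moreover, Phase 4 outputs a maximum independent set of $G[W]$.*

**Proof:** As $S$ is independent, $S\subseteq W$. The set $T=W\setminus S$ has no edges to $R$, so (1) gives
$$|T|\ \le\ \frac{\sigma^2}{p^2|R|}\ \le\ \frac{k^2}{10^4|R|}\ \le\ \frac k2 .$$
By the matching property, $\nu(G[W])\ge|T|-\Delta$. But $T$ is a vertex cover of $G[W]$. Hence step 2 succeeds for some $j\le\Delta$, and the first success gives a minimum cover. □

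**Proof of Theorems 4 and 1:** Run Phases 2–4 on $U$ and return the largest independent set found. For every $U$ this takes time $2^{O(\Delta)}n^{O(1)}=2^{O(\lambda)}n^{O(1)}$. If $G_{\min}$ is typical and $U$ is close, Lemmata 10, 11 and 13 show that the result has size at least $k$. With Lemma 5 this proves Theorem 4.

For Theorem 1, do the same for every output of Phase 1 and use Lemma 7. Finally, $\lambda\le ne^{-pk}$, which is $O(\ln n)$ when $pk\ge\ln n-\ln\ln n-O(1)$. □

**Remark:** The proof of Lemma 13 needs only $|R|\ge\beta k$, where $\beta=2\sigma^2/d^2$. It therefore suffices to list unions of at most $\lceil54\beta\Delta\rceil$ blocks. If $pk^2/n\to\infty$, there are $2^{o(\Delta)}$ of these. In that case the only step whose cost is exponential in $\Delta$ is the call to Theorem 12.

### 2.6 A short list containing $S$

**Lemma 14** *Under the hypotheses of Theorem 2, with high probability:*

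1. *$|N_{\min}(T)|>|T|$ for all $T\subseteq\bar S$ with $1\le|T|\le k/2$;*
2. *$G_{\min}$ has an edge between any $X\subseteq S$ and $T\subseteq\bar S$ with $|X|\ge\alpha k/4$ and $|T|\ge k/2$.*

The proof is in Section A.2.

**Proof of Theorem 2:** Here $\lambda=o(1)$, so the four phases take polynomial time. By item 1 of Lemma 14, an independent set $Y$ with $1\le|Y\setminus S|\le k/2$ has fewer than $k$ vertices. So in Lemma 13, $S$ is the unique maximum independent set of $G[W]$, and it is among the outputs.

Collect the distinct outputs of size exactly $k$. If $Y\ne S$ is one of them, then $|Y\setminus S|>k/2$, and item 2 gives $|Y\cap S|<\alpha k/4$. Discard every set that meets another collected set in at least $\alpha k/4$ vertices. The set $S$ survives. If $\ell=\lfloor2/\alpha\rfloor+1$ sets survived, their union would have size at least
$$\ell k-\binom\ell2\frac{\alpha k}4\ \ge\ \frac34\,\ell k\ >\ n .$$
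Hence at most $2/\alpha$ sets survive. □

### 2.7 Hardness results

As in [13], the adversary places a worst case instance on isolated vertices of $G_{\min}$.

**Proof of Theorem 3:** The hypotheses give $p^2k=o(1)$, and hence $(\frac12-o(1))e^h\le\lambda\le e^h\le k$. Given a formula with $m$ clauses, take the least $n$ with $\lambda(n)\ge4m$. Since $\lambda(n-1)<4m$, we have $\ln n=o(m)$ in case 1 and $\ln n=O(m^{1/\gamma})$ in case 2. It suffices to decide the formula in random time $n^{O(1)}$.

The textbook reduction gives a graph $H$ on $3m$ vertices that has an independent set of size $m$ exactly when the formula is satisfiable. Add $k-m$ isolated vertices to $H$. Then add $n-k-2m$ vertices that are adjacent to all other vertices. Call the result $G_0$. An independent set of size $k$ in $G_0$ contains at least $m$ vertices of $H$. We run the assumed algorithm on a randomly relabeled copy of $G_0$, and accept if it returns such a set. An unsatisfiable formula is never accepted.

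Suppose that $H$ has an independent set $Y$ of size $m$. The number of vertices of $\bar S$ that are isolated in $G_{\min}$ is binomial with mean $\lambda\ge4m$. It is thus at least $2m$ with probability $1-o(1)$. In that event, let the adversary choose a bijection from the vertices of $G_0$ to $V$, uniformly among those with two properties:

- $Y$ and the $k-m$ added vertices are mapped onto $S$;
- the other $2m$ vertices of $H$ are mapped to vertices of $\bar S$ that are isolated in $G_{\min}$.

The image of $G_0$ contains $G_{\min}$ and has no edge inside $S$, so the adversary may output it. The whole experiment is invariant under renaming the vertices of $V$. Conditioned on the event above, the bijection is therefore uniform. Hence we accept with probability at least $1/2-o(1)$. □

## 3 Conclusions

Under (A) or (B), the running time is governed by the number of vertices that receive no random edge. Polynomial time is reached while there are still logarithmically many of them. Theorem 3 shows, for $n/\ln n\le k\le n/2$, that going further means solving 3SAT in subexponential time.

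We do not reach $k$ of order $\sqrt{n/p}$, which is attainable when $\bar S$ also receives random edges [10]. At logarithmic degree this leaves open the values of $\alpha$ between $1/\ln n$ and $1/\sqrt{\ln n}$. By Theorem 4, it would be enough to list polynomially many sets of size $k$, one of which contains 98% of $S$.

## A Technical lemmata

### A.1 Proof of the spectral property

We use the following case of Theorem 1.1 of Le, Levina and Vershynin [17]. Let $A$ be the adjacency matrix of an $n$-vertex graph with independent edges, whose largest edge probability is $p$. With probability at least $1-1/n$ the following holds. If deleting the edges at some set of at most $10/p$ vertices leaves maximum degree at most $2np$, then the new adjacency matrix $A'$ satisfies $\|A'-EA\|\le C_1\sqrt{np}$. Here $C_1$ is an absolute constant.

We delete the edges of $G_{\min}$ at all vertices of degree above $2np$. A given vertex has such a degree with probability at most $e^{-np/3}$, and on each side of $G_{\min}$ these events are independent. So the number of such vertices on one side has mean and variance at most $ne^{-np/3}\le2/p$. By Chebyshev's inequality, it exceeds $5/p$ with probability at most $np^2e^{-np/3}/9=O(1/n)$. The cited theorem thus applies, and we let $B$ be the $S\times\bar S$ block of $A'$. □

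### A.2 Proof of the expansion properties

Call $T\subseteq\bar S$ a *$(t,u)$-cluster* if $|T|=t$, $|N_{\min}(T)|=u$, and every vertex of $N_{\min}(T)$ has at least two $G_{\min}$-neighbors in $T$. Let $\eta=4d^3e^{-d/2}$. Since $d\ge100$, we have $\eta\le1/4$.

**Proposition 15** *For $1\le t\le k/2$ and $0\le u\le t$, the expected number of $(t,u)$-clusters is at most $(e^2\lambda/t)^{t-u}\eta^u$.*

**Proof:** The expectation is at most
$$\binom{n-k}t\binom ku\left(\frac{t^2p^2}2\right)^u(1-p)^{t(k-u)} .$$
For $u=0$ this is at most $(e\lambda/t)^t$. For $u\ge1$, use $t(k-u)=k(t-u)+u(k-t)$ and $k-t\ge k/2$ to bound it by
$$\left(\frac{e\lambda}t\right)^{t-u}\left(\frac{e^2}2\,nkp^2e^{-d/2}\right)^u\left(\frac tu\right)^u .$$
Finally, $(t/u)^u\le e^{t-u}$ and $nkp^2=d^2/\alpha\le d^3$. □

**Proof of the matching property:** Let $T$ be a minimal set violating it. Suppose that some vertex of $N_{\min}(T)$ had only one neighbor in $T$. Removing that neighbor from $T$ would give a smaller violating set. Hence $T$ is a $(t,u)$-cluster with $t>\Delta$ and $u<t$. As $\Delta\ge4e^2\lambda$, Proposition 15 bounds the probability that there is such a cluster by $\sum_{t>\Delta}t4^{-t}=o(1)$. This completes the proof of Lemma 5. □

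**Proof of Lemma 14:** Let $T$ be a minimal set violating item 1. If $|T|=1$, its vertex has degree at most one in $G_{\min}$. The expected number of such vertices in $\bar S$ is at most $n(1+d)e^{1-d}=o(1)$. Otherwise, as above, $T$ is a $(t,u)$-cluster with $t\ge2$ and $u\le t$. Both $\lambda$ and $\eta$ now tend to zero, so the expected number of these is at most
$$\sum_{t\ge2}(t+1)\max\{e^2\lambda,\eta\}^t=o(1).$$

For item 2, it suffices to consider $|T|=\lceil k/2\rceil$. A union bound gives failure probability at most $2^k(2e/\alpha)^ke^{-\alpha dk/8}$. Under (A) we have $\alpha d\ge100/\alpha$, and under (B) we have $\alpha d\ge n^{1/4}$. In both cases $\alpha d\ge16\ln(4e/\alpha)$, and the bound is $o(1)$. □

### A.3 A fourth moment bound

In this section and the next we assume that $k^2\ge n$ and $kp^2\ge n^{1/4}$. Indices $i$ are taken modulo 4. For $v_1,\dots,v_4\in\bar S$ put
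$$\tau(v_1,\dots,v_4)=\operatorname{tr}(Z_{v_1}Z_{v_2}Z_{v_3}Z_{v_4})=\sum_{s_1,\dots,s_4\in S}\ \prod_{i=1}^4g_{s_iv_i}\,g_{s_iv_{i+1}}\big(1-\mathbf 1[s_{i-1}=s_i]\big). \tag{6}$$
Let $Q$ be the matrix with rows indexed by pairs $(v_1,v_3)$ and columns by pairs $(v_2,v_4)$. Its entry is $\tau(v_1,\dots,v_4)$ if the four vertices are distinct, and zero otherwise.

A *tie* of a tuple is an index $i$ with $v_i=v_{i+1}$. Let $\rho=p\sqrt k$, so that $1\le\rho\le\rho^2\le d$.

**Proposition 16** *With high probability, every tuple with $t$ ties satisfies $|\tau|\le16\,d^t\rho^{4-t}\ln^4n$.*

**Proof:** The $g_{sv}$ are independent and have mean zero. They satisfy $|g_{sv}|\le1$, $Eg_{sv}^2\le p$ and $E|g_{sv}|\le2p$. Since $d\ge\rho^2\ge n^{1/4}$, Bernstein's inequality and a union bound show that with high probability, for all $v\ne v'$,
$$\sum_sg_{sv}^2\le2d,\qquad\sum_s|g_{sv}g_{sv'}|\le8\rho^2,\qquad\Big|\sum_sg_{sv}g_{sv'}\Big|\le\rho\ln n. \tag{7}$$

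Expand the four factors $1-\mathbf 1[s_{i-1}=s_i]$ in (6). Each of the 16 terms partitions the indices into classes on which $s_i$ is required to be constant. Up to sign, the term is the product over its classes $A$ of
$$\sum_s\prod_{i\in A}g_{sv_i}g_{sv_{i+1}} .$$
Give an index weight $d$ if it is a tie, and weight $\rho$ otherwise. The absolute value of the sum for $A$ is at most $\ln n$ times the product of the weights in $A$. This follows from the first bound in (7) if $A$ contains a tie. It follows from the second if $A$ has no tie and $|A|\ge2$, and from the third in the remaining case. There are at most four classes, and the claim follows. □

**Proposition 17** *With high probability, $\|Q\|\le nk^2p^4\ln^9n$.*

We prove this in Section A.4.

**Proof of Lemma 6:** Let $D=\sum_{v\in\bar S}x_v^2Z_v^2$. For each $i$, the sum of $\tau\cdot x_{v_1}x_{v_2}x_{v_3}x_{v_4}$ over the tuples with a tie at $i$ equals $\operatorname{tr}(DM^2)$. Writing $t$ for the number of ties of a tuple, we obtain the polynomial identity
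$$\operatorname{tr}M^4-4\operatorname{tr}(DM^2)=\sum_{v_1,\dots,v_4}(1-t)\,\tau(v_1,\dots,v_4)\,x_{v_1}x_{v_2}x_{v_3}x_{v_4}. \tag{8}$$

Apply $\tilde E$ to the right side. By (2), the tuples of four distinct vertices contribute at most $\|Q\|\sum_{v,v'}\tilde E[x_vx_{v'}]\le k^2\|Q\|$. Tuples with $t=1$ contribute nothing.

Group the remaining tuples by their pattern of equalities. For a pattern with $j\le3$ distinct vertices, the values $\tilde E[x_{v_1}\cdots x_{v_4}]$ are nonnegative and sum to at most $k^j$. The possible cases are $j=3$ with $t=0$, then $j=2$ with $t\in\{0,2\}$, and $j=1$ with $t=4$. Since
$$k^3\rho^4=k^2d^2\rho^2=kd^4,$$
Proposition 16 bounds their total contribution by $O(kd^4\ln^4n)$. The same estimate for the tuples $(v,v,v',v')$ gives $\tilde E[\operatorname{tr}D^2]=O(kd^4\ln^4n)$.

The matrix $M^2-4D$ is symmetric, so $\operatorname{tr}(M^2-4D)^2$ is a sum of squares of quadratic polynomials. Hence
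$$4\tilde E[\operatorname{tr}(DM^2)]\le\tfrac12\tilde E[\operatorname{tr}M^4]+8\tilde E[\operatorname{tr}D^2].$$
Substituting in (8) gives $\tilde E[\operatorname{tr}M^4]\le2k^2\|Q\|+O(kd^4\ln^4n)$. By Proposition 17 this is at most $3nd^4\ln^9n$. □

### A.4 The norm of $Q$

We use the expectation form of the matrix Bernstein inequality ([21], Theorem 6.1.1), in the following case. Let $g_f$ be independent variables with mean zero, variance at most $p$ and absolute value at most 1. Let $A_f$ be fixed matrices of dimensions $n^{O(1)}$, and let $e_f$ denote standard basis vectors. Then
$$E\Big\|\sum_fg_fA_f\Big\|\le O(\ln n)\left(\sqrt p\,\Big\|\sum_fA_f\otimes e_f\Big\|+\sqrt p\,\Big\|\sum_fA_f\otimes e_f^T\Big\|+\Big\|\sum_fA_f\otimes e_fe_f^T\Big\|\right). \tag{9}$$
The three norms on the right equal $\|\sum A_f^TA_f\|^{1/2}$, $\|\sum A_fA_f^T\|^{1/2}$ and $\max\|A_f\|$.

**Proof of Proposition 17:** By Markov's inequality it suffices to show that $E\|Q\|=O(nk^2p^4\ln^8n)$.

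*Splitting into shapes.* View $v_1s_1v_2s_2v_3s_3v_4s_4$ as an abstract 8-cycle, with $v$-nodes and $s$-nodes. In a nonzero term of (6), the only possible equalities among the $s_i$ are $s_1=s_3$ and $s_2=s_4$. Identifying none, one or both of these pairs gives four simple graphs $\Gamma$, each with eight edges. Then $Q=\sum_\Gamma Q_\Gamma$, where
$$Q_\Gamma=\sum_\phi\Big(\prod_{sv\in E(\Gamma)}g_{\phi(s)\phi(v)}\Big)\,e_{(\phi(v_1),\phi(v_3))}\,e_{(\phi(v_2),\phi(v_4))}^T .$$
Here $\phi$ ranges over the injective maps that send $s$-nodes to $S$ and $v$-nodes to $\bar S$. Fix $\Gamma$.

*Making the edges independent.* Color each vertex of $S$ with a random $s$-node of $\Gamma$, and each vertex of $\bar S$ with a random $v$-node. Restrict the sum to maps that send every node to a vertex of its own color. Each injective map is retained with the same probability, which is at least $4^{-8}$. So $Q_\Gamma$ is a bounded multiple of the average of the restricted sums. It suffices to bound the expected norm of the restricted sum for each fixed coloring. Now $\phi$ ranges over a product of disjoint color classes, and the eight edges of $\Gamma$ use disjoint families of variables.

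*Removing the randomness.* Apply (9) to one family at a time, conditioning on those that remain. Each application removes the random factor of one edge $sv$. It appends the pair $(\phi(s),\phi(v))$ to the row index, to the column index, or to both. In the first two cases it also contributes a factor $\sqrt p$. After eight steps we have a factor $O(\ln^8n)$ and $3^8$ deterministic matrices.

Consider one of them. Let $\mathcal R\supseteq\{v_1,v_3\}$ be the set of nodes whose images are recorded in the row index, and $\mathcal C\supseteq\{v_2,v_4\}$ the corresponding set for the column index. Every edge of $\Gamma$ lies inside $\mathcal R$ or inside $\mathcal C$. So these two sets cover all the nodes, and $X=\mathcal R\cap\mathcal C$ meets each path $v_is_iv_{i+1}$.

Let $n_u=k$ for an $s$-node $u$ and $n_u=n$ for a $v$-node. Apart from zero rows and columns, the matrix is block diagonal, with a block for each value of $\phi$ on $X$. Each block is an all-ones matrix with at most $\prod_{u\notin X}n_u$ entries. An edge appended to both indices lies inside $X$. If $e(X)$ denotes the number of edges inside $X$, the square of our term, including its factors $\sqrt p$, is therefore at most
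$$p^{8-e(X)}\prod_{u\notin X}n_u. \tag{10}$$

*Checking the separators.* Replace $X$ by its preimage in the 8-cycle. This preserves $e(X)$ and does not decrease (10). Let $j$ be the number of $v$-nodes in $X$, and $r$ the number of $s$-nodes outside $X$. We claim that
$$n^{4-j}k^rp^{-e(X)}\le n^2k^4 .$$

- If $j=0$, all the $s$-nodes lie in $X$ and $e(X)=0$. The left side is $n^4\le n^2k^4$.
- If $j=1$, the two $s$-nodes not adjacent to the $v$-node of $X$ must lie in $X$. So $r\le2$ and $e(X)=2-r$. As $1/p\le k$, the left side is at most $n^3k^2\le n^2k^4$.
- If $j\ge2$, we use $e(X)\le2(4-r)$ and $p^{-2}\le k$. The left side is at most $n^2k^rk^{4-r}$.

Thus (10) is at most $n^2k^4p^8$ in every case. Summing over the constantly many terms gives $E\|Q\|=O(nk^2p^4\ln^8n)$. □
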